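# A SHARP PARAMETER COUNT FOR GENERIC CONVERGENCE OF ITERATIVE REWEIGHTING ON CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much randomness in the weight function makes the reweighting algorithm of Harikumar, Couvreur and Bresler converge on an arbitrary compact convex set. Let the cost have $d$ terms, and let the weight function come from a smooth $k$-parameter family satisfying a Chebyshev condition. If $d\le k+2$, then on any given set, for almost every parameter, the iterates converge from every starting point. No Łojasiewicz inequality is assumed, and the fixed points need not be isolated. If $d\ge k+3$ and the penalty is nonconvex, we construct a set on which the iterates circle forever, for open sets of parameters and starting points. In particular, the weights $(t+\delta)^{-p}$, $p>1/2$, guarantee convergence for almost every $(\delta,p)$ exactly when $d\le4$.

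## 1. INTRODUCTION

A reweighting algorithm seeks a sparse element of a convex set $\mathcal S$ by repeating the step

$$x_{n+1}=\arg\min_{x\in\mathcal S}\ \sum_{i=1}^d\rho\big(D_i(x_n)\big)\,D_i(x),\tag{1}$$

where the $D_i$ are convex and $\rho$ is decreasing. For $D_i(x)=x_i^2$ this is iteratively reweighted least squares [2, 3, 4]. The general form is Algorithm $\mathbb A$ of Harikumar, Couvreur and Bresler [1]. Their convergence theorem needs isolated extrema, and they argue informally that isolation fails only when $\rho$ is specially matched to $\mathcal S$. In practice $\rho$ has one or two tuning parameters. We ask *how many parameters must be drawn at random to guarantee convergence, whatever $\mathcal S$ is.*

Later convergence results for such schemes rest on the Kurdyka–Łojasiewicz inequality [5, 6, 7]. They cover semialgebraic data, but not arbitrary convex sets. Genericity theorems give nondegenerate solutions when all the coefficients of a linear term are perturbed [8, 9, 10], and a single $\rho$ shared by all coordinates does not supply such perturbations. On the negative side, descent methods can spiral on specially built smooth problems [11, 12], and reweighting on a linear variety can miss the sparse solution [13]. Those examples concern a fixed objective.

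We show that the answer is $d-2$ for families satisfying a Chebyshev condition. This is one parameter fewer than an argument based on isolated fixed points requires. The saving comes from slicing the orbit by a random hyperplane, whose position acts as an extra parameter. For the converse, with a nonconvex penalty, we place a spiral valley like that of [11] on an envelope of level surfaces, so that it traps the algorithm for all nearby parameters at once. To our knowledge both results are new.

## 2. THE ALGORITHM AND ITS WEIGHTS

A *problem with $d$ terms* consists of a nonempty compact convex $\mathcal S\subset\mathbb R^N$ and convex functions $D_1,\dots,D_d:\mathbb R^N\to[0,\infty)$ such that $\sum e_iD_i$ is strictly convex for all positive $e_i$. No smoothness is required.

A *$k$-parameter family* is a function $\rho_\theta(t)$ of $t\ge0$ and of $\theta$ in an open set $\Theta\subset\mathbb R^k$. It is continuously differentiable in $(\theta,t)$ and satisfies:

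- **(F1)** $\rho_\theta>0$ and $\rho_\theta'<0$, where the prime denotes $\partial/\partial t$.
- **(F2)** For each $\theta$, no nontrivial linear combination of $1,\partial_{\theta_1}\log\rho_\theta,\dots,\partial_{\theta_k}\log\rho_\theta$ has more than $k$ zeros in $[0,\infty)$.

The Chebyshev condition (F2) says that the parameters act independently on the ratios of the weights. For $k=0$ it is vacuous, and "almost every $\theta$" refers to the single given function.

Put $\phi_\theta(t)=\int_0^t\rho_\theta$. The cost that (1) decreases is $J_\theta(x)=\sum_i\phi_\theta(D_i(x))$. The penalty $r\mapsto\phi_\theta(r^2)$ is nonconvex exactly when

$$\rho_\theta(t)+2t\rho_\theta'(t)<0\quad\text{for some }t>0.\tag{2}$$

This holds whenever $\rho_\theta$ is integrable, as assumed in [1], because otherwise $\sqrt t\,\rho_\theta(t)$ would be nondecreasing.

### 2.1. Convergence

**Theorem 1** *Fix a $k$-parameter family and a problem with $d\le k+2$ terms. Then, for almost every $\theta$:*

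1. *The iterates converge to a fixed point from every starting point.*
2. *If $d\le k+1$, the fixed points are countable, and $D(x_n)$ converges at least linearly whenever its limit has distinct entries.*

**Theorem 2** *Fix a $C^\infty$ $k$-parameter family satisfying (2) at $\bar\theta$. Let $N=d$ and $D_i(x)=x_i^2$.*

1. *If $d=k+2$, there is a compact convex $\mathcal S$ on which $J_\theta$ has a curve of global minimizers for every $\theta$ near $\bar\theta$.*
2. *If $d\ge k+3$, there are a compact convex $\mathcal S$, a neighborhood of $\bar\theta$, and a nonempty open set of starting points with the following property. For every such parameter and starting point the iterates fail to converge, and their cluster points form a closed curve of global minimizers.*

*In both cases $\mathcal S$ is defined by finitely many smooth inequalities.*

Thus there are three regimes. For $d\le k+1$, a random parameter removes all continua of fixed points. For $d=k+2$, continua can persist, but the algorithm still converges. For $d\ge k+3$, convergence itself can fail. Section 4.3 shows that it can also fail on a ball $\{x:\|x-b\|\le1\}$ of a suitable norm, which is an instance of the subset selection constraint in [1].

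Infinitely many parameters suffice in every dimension. This confirms the convergence part of the informal claim in [1].

**Corollary 1** *Let $\rho_0$ be continuously differentiable and satisfy (F1), let $\varepsilon>0$, and let $\theta_1,\theta_2,\dots$ be independent and uniform on $(0,1)$. Put*
$$\rho(t)=\rho_0(t)\exp\Big(\varepsilon\sum_{j\ge1}2^{-j}\theta_je^{-jt}\Big).$$
*On any given problem, with probability one, the iterates converge from every starting point.*

*Proof.* Take $k\ge d$ and condition on the $\theta_j$ with $j>k$. Then (F2) holds, since a nonzero polynomial of degree at most $k$ in $e^{-t}$ has at most $k$ zeros. Apply Theorem 1 and Fubini's theorem. The failure event is measurable because it is the projection of a Borel set of pairs $(\theta,x_0)$. ∎

For a finite family, on the other hand, one problem can defeat an entire range of parameters.

**Corollary 2** *Suppose the hypotheses of Theorem 2 hold at each point of a compact $K\subset\Theta$. Then, in some dimension, there are a compact convex set and a nonempty open set of starting points from which the iterates fail to converge for every $\theta\in K$.*

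*Proof.* Cover $K$ by finitely many neighborhoods from Theorem 2 and take the product of the corresponding sets. Step (1) acts separately on each factor. ∎

### 2.2. Power-law example

Consider $\rho(t)=(t+\delta)^{-p}$ with $\delta>0$ and $p>1/2$, so that (2) holds. The function $a+b\log s+c/s$ has at most two positive zeros unless $a=b=c=0$, by Rolle's theorem. So (F2) holds with both parameters free, and it clearly holds with only one free. The theorems give:

| Random parameters | Convergence guaranteed almost surely | Counterexample exists |
|---|---|---|
| none | $d\le2$ | $d\ge3$ |
| $\delta$ or $p$ | $d\le3$ | $d\ge4$ |
| $\delta$ and $p$ | $d\le4$ | $d\ge5$ |

### 2.3. Saddle point example

It is also asserted in [1] that the limit is a local minimum. Randomizing $\rho$ cannot secure this.

Let $\rho(t)\to0$ as $t\to\infty$, let (2) hold at $t=b^2$ with $b>0$, and take $D_i=x_i^2$ in $\mathbb R^3$. Put $\mu=(b,b,b)$. For small $\eta>0$, let $\mathcal S$ be the triangle with vertices
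$$v=\mu+\eta(-1,-1,3),\qquad \mu\pm\eta(1,-1,0).$$

Start from any point whose weights satisfy $e_3<\frac12\min(e_1,e_2)$. The weighted objective increases from $v$ along both edge directions $(2,0,-3)$ and $(0,2,-3)$, so $x_1=v$. The weights at $v$ and at $\mu$ satisfy $e_1=e_2$ and $3e_3>2e_1$, and for such weights the minimizer is $\mu$. Hence $x_n=\mu$ for all $n\ge2$.

By (2), $\mu$ is a strict local maximum of $J$ along its edge, while $J$ increases toward $v$. So an open set of starting points reaches a saddle. The example persists under all $C^1$-small changes of $\rho$.

## 3. CONVERGENCE WITH $d-2$ PARAMETERS

### 3.1. Descent

Scaling $\rho$ does not change the iterates. We therefore add a parameter, writing $\omega=(\theta_0,\theta)\in\mathbb R\times\Theta$ and $\rho_\omega=e^{\theta_0}\rho_\theta$. By Fubini's theorem, it suffices to prove Theorem 1 for almost every $\omega$. We let $\rho_\omega$ act entrywise on vectors, and extend it in a $C^1$ manner to small negative $t$.

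For positive weights $e$, let $x(e)$ minimize $\sum e_iD_i$ over $\mathcal S$, and put $u(e)=D(x(e))$. Both maps are continuous, by uniqueness and compactness. With $u_n=D(x_n)$, the algorithm reads
$$e_n=\rho_\omega(u_n),\qquad u_{n+1}=u(e_n).$$
It is enough to show that $u_n$ converges.

In this section we regard $J$ as the concave function of $u$ with gradient $\rho_\omega(u)$. Let $s_n=|u_{n+1}-u_n|$. By (F1), $J$ is strongly concave on bounded sets. Also $\langle e_n,u_{n+1}-u_n\rangle\le0$ for $n\ge1$. Thus, for some $c>0$,

$$h_n-h_{n+1}\ge c\,s_n^2,\qquad h_n:=J(u_n)-\lim_l J(u_l).\tag{3}$$

It follows that $s_n\to0$. The cluster set $\Omega$ of $(u_n)$ is therefore connected. It consists of fixed points, and $J$ equals its limiting value on $\Omega$.

Optimality gives $\langle e-e',u(e)-u(e')\rangle\le0$. Hence, with $z=e-u(e)$ and $z'=e'-u(e')$,
$$|e-e'|^2+|u(e)-u(e')|^2\le|z-z'|^2 .$$
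This is Minty's parametrization [14], also used for genericity in [9]. It shows that $e$ and $u(e)$ are Lipschitz functions of $z$. Extend them to Lipschitz maps $E,T:\mathbb R^d\to\mathbb R^d$.

Let $u^*$ be a fixed point, $e^*=\rho_\omega(u^*)$ and $z^*=e^*-u^*$. For $u=u(e)$, concavity and $\langle e,u-u^*\rangle\le0$ give

$$J(u)-J(u^*)\le\langle e^*,u-u^*\rangle\le\langle e^*-e,u-u^*\rangle\le|z-z^*|^2.\tag{4}$$

### 3.2. Generic error bounds

We use the following consequence of Rademacher's theorem and the area formula [15]. If $H$ is a locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$, then for almost every value, $H$ has an invertible derivative at every preimage $\zeta^*$ of that value. In particular,

$$|\zeta-\zeta^*|\le C\,|H(\zeta)-H(\zeta^*)|\quad\text{for }\zeta\text{ near }\zeta^*.\tag{5}$$

**Lemma 1** *Let $E,T:\mathbb R^s\to\mathbb R^s$ be Lipschitz, and put $r_\omega(z)=|E(z)-\rho_\omega(T(z))|$. Call $z^*$ an $\omega$-solution if the entries of $T(z^*)$ are nonnegative and distinct and $r_\omega(z^*)=0$.*

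1. *If $s\le k+1$, then for almost every $\omega$, each $\omega$-solution $z^*$ has a neighborhood in which $|z-z^*|\le C\,r_\omega(z)$.*
2. *If $s=k+2$, then for each $j$ and almost every $(\omega,a)$, each $\omega$-solution with $T_j(z^*)=a$ has a neighborhood in which*
$$|z-z^*|\le C\big(r_\omega(z)+|T_j(z)-a|\big).$$

*The constant $C$ may depend on the solution.*

*Proof.* At distinct points $t_1,\dots,t_s$, the matrix $\big(\partial_\omega\rho_\omega(t_b)\big)_b$ has rank $m=\min(s,k+1)$, by (F2). Near a given solution choose a nonzero $m\times m$ minor, and write $\omega=(\omega',\omega'')$, where $\omega'$ corresponds to its columns.

By the implicit function theorem, the $m$ selected equations $e_b=\rho_\omega(t_b)$ are locally equivalent to $\omega'=\tau(e,t,\omega'')$, with $\tau$ of class $C^1$. Since $\tau(\rho_\omega(t),t,\omega'')=\omega'$, we have locally

$$|\tau(E(z),T(z),\omega'')-\omega'|\le C\,r_\omega(z).\tag{6}$$

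Countably many such neighborhoods cover all pairs $(z^*,\omega)$, so it suffices to treat one of them.

In case 1, apply (5) to
$$H(z,\omega'')=\big(\tau(E(z),T(z),\omega''),\ \omega''\big),$$
a map in dimension $k+1$ that takes the value $\omega$ at an $\omega$-solution.

In case 2 there is no $\omega''$. Apply (5) to
$$H(z)=\big(\tau(E(z),T(z)),\ T_j(z)\big),$$
a map in dimension $k+2$ that takes the value $(\omega,a)$ at the solutions in question. In both cases (6) finishes the proof. ∎

### 3.3. Slicing the orbit

An error bound that holds throughout a neighborhood gives linear convergence by a classical argument [16]. The second bound of Lemma 1 is useful only on steps that cross a given hyperplane. The next lemma shows that this is enough for convergence.

**Lemma 2** *Let $(u_n)$ have a cluster point $\bar u$, and let $h_n\downarrow0$ satisfy $h_n-h_{n+1}\ge cs_n^2$, where $s_n=|u_{n+1}-u_n|$. Let $B$ be a closed cube centered at $\bar u$. Say that step $n$ crosses $(j,a)$ if $u_n,u_{n+1}\in B$ and $a$ lies between their $j$th entries.*

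*Suppose that for each $j$ and almost every $a$ there is a $C$ such that all but finitely many steps crossing $(j,a)$ satisfy $h_{n+1}\le Cs_n^2$. Then $u_n\to\bar u$.*

*Proof.* For a positive integer $C$, let $\mathcal N_C=\{n:h_{n+1}\le Cs_n^2\}$. For $n\in\mathcal N_C$,
$$h_{n+1}\le(1+c/C)^{-1}h_n .$$
So $h_n$ decays geometrically along $\mathcal N_C$. Since $s_n\le\sqrt{h_n/c}$, we obtain $\sum_{n\in\mathcal N_C}s_n<\infty$.

By the Borel–Cantelli lemma, for almost every $a$ only finitely many steps in $\mathcal N_C$ cross $(j,a)$. This holds for all $C$ simultaneously. The hypothesis then shows that almost every level $(j,a)$ is crossed only finitely often.

Suppose $u_n\not\to\bar u$. For some small $\eta$, the sequence passes infinitely often from the cube of half-side $\eta$ about $\bar u$ to the outside of the cube of half-side $2\eta$. Stop each passage at its first exit. Since $s_n\to0$, the late passages lie in $B$. Infinitely many of them exit through the same face, so a whole interval of levels is crossed infinitely often. This is a contradiction. ∎

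### 3.4. Proof of Theorem 1

First consider fixed points $u$ whose entries take exactly $s\le k+1$ distinct values $t_1,\dots,t_s$, on prescribed blocks $P_1,\dots,P_s$ of indices. The functions $\sum_{i\in P_b}D_i$ define a problem with $s$ terms. Let $\tilde E,\tilde T$ be its Minty maps.

Each such fixed point gives an $\omega$-solution for the maps $\tilde E$ and $(\tilde T_b/|P_b|)_b$, and different fixed points give different solutions. By Lemma 1(1), for almost every $\omega$ these solutions are isolated, hence countable. There are finitely many partitions. So, for almost every $\omega$,

$$\text{the fixed points with at most }k+1\text{ distinct entries are countable.}\tag{7}$$

Fix an $\omega$ for which (7) holds, together with the bound of Lemma 1 for the original maps $E,T$. When $d=k+2$, this means the bound for every $j$ and almost every $a$.

Take any orbit. Choose $\bar u\in\Omega$ with the largest number $s$ of distinct entries. In a small closed cube $B$ about $\bar u$, every point of $\Omega$ has exactly $s$ distinct entries.

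If $s\le k+1$, then $\Omega\cap B$ is countable by (7). As $\Omega$ is connected, $\Omega=\{\bar u\}$.

Otherwise $s=d=k+2$, and we verify the hypothesis of Lemma 2. Fix $j$ and a level $a$ for which Lemma 1(2) holds. If the hypothesis fails at $(j,a)$, there is a sequence of crossing steps with $h_{n+1}/s_n^2\to\infty$. Pass to a subsequence along which $u_{n+1}\to u^*\in\Omega\cap B$. Then $u_j^*=a$, and $z_n=e_n-u_{n+1}$ tends to the $\omega$-solution $z^*=\rho_\omega(u^*)-u^*$. Moreover,
$$r_\omega(z_n)=|\rho_\omega(u_n)-\rho_\omega(u_{n+1})|=O(s_n),\qquad |T_j(z_n)-a|\le s_n .$$
Lemma 1(2) gives $|z_n-z^*|=O(s_n)$. Then (4) gives $h_{n+1}=O(s_n^2)$, a contradiction. So Lemma 2 applies, and part 1 follows.

For $d\le k+1$, countability is (7). If the limit has distinct entries, Lemma 1(1) and (4) give $h_{n+1}\le Cs_n^2$ for all large $n$. By (3), $h_n$ and $s_n$ decay geometrically. ∎

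## 4. NONCONVERGENCE WITH FEWER PARAMETERS

We now prove Theorem 2. Here $J_\theta(x)=\sum_i\phi_\theta(x_i^2)$. It suffices to treat $d=k+2$ and $d=k+3$, since for larger $d$ we can take a product with $[1,2]^{d-k-3}$.

### 4.1. An envelope of level surfaces

Choose $\bar x$ with distinct positive entries such that the inequality in (2) holds at each $\bar x_i^2$. Then $\nabla^2J_{\bar\theta}(\bar x)$ is negative definite. By (F2), the vectors
$$v_0=\nabla J_{\bar\theta}(\bar x),\qquad v_l=\partial_{\theta_l}\nabla J_\theta(\bar x)\big|_{\theta=\bar\theta}\quad(1\le l\le k)$$
are linearly independent. Complete them to a basis with orthonormal vectors $v_{k+1},\dots,v_{d-1}$, and put $w_j(x)=\langle v_{k+j},x-\bar x\rangle$. Define
$$L(x,\theta)=J_\theta(x)-J_\theta(\bar x)+|\theta-\bar\theta|^2 .$$

Take a small closed ball $B'$ about $\bar\theta$, and then a small closed ball $B$ about $\bar x$ in the positive orthant. Since $L(\bar x,\theta)=|\theta-\bar\theta|^2$, we can arrange that on $B\times B'$:

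- $L$ is uniformly strongly concave in $x$;
- $I\preceq\nabla_\theta^2L\preceq3I$;
- $L(x,\cdot)$ is minimized at an interior point $\hat\theta(x)$, which is smooth in $x$.

The function $\Psi(x)=\min_{\theta\in B'}L(x,\theta)$ is then smooth and strongly concave, and $\nabla\Psi(x)=\nabla J_{\hat\theta(x)}(x)$. At $\bar x$ we have $\nabla\Psi=v_0$ and $\nabla\hat\theta_l=-v_l/2$. After shrinking $B$, the map $(\Psi,\hat\theta,w)$ is therefore a coordinate system on $B$.

Let $F(w)\ge0$ be smooth, vanish near $0$, and have $C^2$ norm on $w(B)$ at most a small constant $\varepsilon_0$. Then $G=\Psi-F\circ w$ is concave on $B$. Put
$$\mathcal S=\{x\in B:G(x)\ge0\},\qquad\Sigma=\{x\in B:G(x)=0\}.$$

Fix $\theta\in B'$, and write $f(x)=L(x,\theta)$ and $y=\hat\theta(x)-\theta$. The function $f$ differs from $J_\theta$ by a constant, and

$$f=G+F+Q,\qquad \tfrac12|y|^2\le Q\le\tfrac32|y|^2,\tag{8}$$

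where $Q=L(x,\theta)-\Psi(x)$. In particular $f\ge0$ on $\mathcal S$.

For $d=k+2$, take $F=0$. For every $\theta$ near $\bar\theta$, the set $\{\Psi=0,\ \hat\theta=\theta\}$ is a curve on which $f=0$. This proves part 1. From now on $d=k+3$, so $w\in\mathbb R^2$.

### 4.2. One step of the algorithm

Let $x^+$ be the iterate following $x$. Put $\Delta=|x^+-x|$ and $g=|y|+|\nabla F(w)|$, with $y$ and $w$ evaluated at $x$. Let $\frac12B$ be the ball concentric with $B$ of half the radius.

**Lemma 3** *If $B'$, $B$ and $\varepsilon_0$ are small enough, there is a $c>0$, independent of $F$ and $\theta$, with the following property. For $x\in\Sigma\cap\frac12B$ with $f(x)$ sufficiently small, $x^+$ lies in $\Sigma$ and in the interior of $B$, and*
$$f(x)-f(x^+)\ge c\Delta^2,\qquad\Delta\ge c\,g .$$

*Proof.* The point $x^+$ minimizes the strongly convex function $q(\xi)=\sum_i\rho_\theta(x_i^2)\xi_i^2$ over $\mathcal S$. By concavity of $\phi_\theta$,
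$$f(x)-f(x^+)\ge q(x)-q(x^+)\ge c\Delta^2 .$$
Since $f(x^+)\ge0$, this gives $\Delta^2\le f(x)/c$, so $x^+$ is interior to $B$.

Neither $\nabla q$ nor $\nabla G$ vanishes on $B$. Hence $x^+\in\Sigma$ and $\nabla q(x^+)=\lambda\nabla G(x^+)$, with $\lambda>0$ uniformly bounded. As $\nabla q(x)=\nabla J_\theta(x)$, the distance from $\nabla J_\theta(x)$ to the line spanned by $\nabla G(x)$ is $O(\Delta)$.

On the other hand, from $\nabla\Psi=\nabla J_{\hat\theta}$ we get
$$\nabla J_\theta(x)=\nabla G(x)-\sum_{l=1}^ky_l\tilde v_l+\sum_{j=1}^2\partial_jF(w)\,v_{k+j},$$
where $\tilde v_l$ is the average of $\partial_{\theta_l}\nabla J(x)$ over the segment from $\theta$ to $\hat\theta(x)$. The vectors $\nabla G,\tilde v_l,v_{k+j}$ are uniformly close to the basis $v_0,\dots,v_{k+2}$. So the same distance is at least a constant multiple of $g$. ∎

### 4.3. The spiral

Let $(R,\alpha)$ be polar coordinates for $w$. Fix $\Lambda\ge\max(4,16/c^2)$ and a small radius $R_0$. Set $F=0$ for $R\le R_0$. For $R>R_0$ set
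$$\sigma=\frac1{R-R_0},\qquad\beta=\sigma-\alpha,\qquad F=\varepsilon\exp(-\sigma-\Lambda\cos\beta).$$
This function is $C^\infty$, and a small $\varepsilon\le1$ makes its $C^2$ norm at most $\varepsilon_0$. For $R>R_0$, in the coordinates $(\sigma,\alpha)$,

$$\partial_\sigma F=(\Lambda\sin\beta-1)F,\qquad\partial_\alpha F=-\Lambda\sin\beta\,F,\tag{9}$$

so $F$ has no critical points there.

Put $V=\log(f/\varepsilon)+\sigma$. For a small $f_*>0$ and $\theta$ near $\bar\theta$, define
$$\mathcal T=\{x\in\Sigma:\ R>R_0,\ V\le0,\ f\le f_*\}.$$
On $\mathcal T$ we have $\varepsilon e^{-\sigma-\Lambda}\le F\le f_*$. So, by decreasing $f_*$, we can make $\sigma$ as large as we wish throughout $\mathcal T$. By (8), $y$ and $\Psi=F$ are also small there. Hence $\mathcal T\subset\frac12B$, and Lemma 3 applies.

*The set $\mathcal T$ is invariant.* Let $x\in\mathcal T$. Then $f\le e^{-\sigma}$, so $\Delta\le c^{-1/2}e^{-\sigma/2}$. For large $\sigma$ this gives $R^+>R_0$ and

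$$|\sigma^+-\sigma|\le2\sigma^2\Delta\le\tfrac1{10},\qquad|\alpha^+-\alpha|\le\tfrac1{10}.\tag{10}$$

Since $f$ does not increase, it remains to check that $V^+\le0$. If $V\le-1$, this follows from (10). If $-1<V\le0$, we claim that

$$g\ge\Lambda\sigma^2f/8.\tag{11}$$

Recall that $f=F+Q$ on $\Sigma$. There are two cases.

- If $Q\ge f/2$, then $g\ge|y|\ge\sqrt{f/3}$. This implies (11), because $f\le e^{-\sigma}$ and $\sigma$ is large.
- If $F\ge f/2$, then $-\Lambda\cos\beta$ lies in $[V-\log2,\,V]\subset[-2,0]$. Hence $|\sin\beta|\ge1/2$. By (9), $g\ge|\partial_RF|\ge\sigma^2(\Lambda/2-1)F$, which implies (11).

Lemma 3, (11) and (10) now give
$$\log\frac{f^+}{f}\le-\frac{f-f^+}{f}\le-\frac{c^2g\Delta}{f}\le-2\sigma^2\Delta\le-|\sigma^+-\sigma| .$$
Thus $V^+\le V\le0$.

*Every orbit in $\mathcal T$ winds forever.* Lemma 3 gives $\Delta_n\to0$, and hence $g_n\to0$. Since $F$ has no critical points with $R>R_0$, it follows that $\sigma_n\to\infty$.

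On $\mathcal T$ we have $-\Lambda\cos\beta\le V\le0$, so $\cos\beta_n\ge0$. Choose the real angles $\alpha_n$ so that (10) holds at each step. Then $\beta_n$ moves by at most $1/5$ per step, so it stays in a single interval on which the cosine is nonnegative. Therefore $\alpha_n=\sigma_n-\beta_n\to\infty$, with increments tending to zero.

Also $f(x_n)\to0$ and $y_n\to0$. The cluster set is thus the whole closed curve
$$\{\Psi=0,\ \hat\theta=\theta,\ R=R_0\},$$
and $f=0$ on this curve.

*An open set of orbits enters $\mathcal T$.* Take $\theta=\bar\theta$, and a point $x_0\in\Sigma$ with $y=0$, $\cos\beta=1$ and $\sigma$ so large that $f<f_*$. Then $V=-\Lambda$. By (10), $x_1$ satisfies all the inequalities defining $\mathcal T$ strictly, and it is interior to $B$.

The first iterate depends continuously on $(x_0,\theta)$, and it lies in $\Sigma$ whenever it is interior to $B$. So it lies in $\mathcal T$ for all nearby pairs. This proves Theorem 2. ∎

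Finally, the same orbits occur on a norm ball. Put $b=\bar x+Mv_0$ and $\mathcal S'=\operatorname{conv}\big(\mathcal S\cup(2b-\mathcal S)\big)$. This is a convex body symmetric about $b$, hence a ball of some norm. For large $M$, we have $\langle\nabla G(x^+),\xi-x^+\rangle>0$ for all $x^+\in B$ and $\xi\in2b-\mathcal S$. The condition $\nabla q(x^+)=\lambda\nabla G(x^+)$ then shows that each iterate above also minimizes $q$ over $\mathcal S'$.
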